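# A Subpolynomial Approximation for Preemptive Weighted Flow Time on Parallel Machines with Migration

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider minimizing weighted flow time on identical or uniformly related machines, where jobs may be preempted and migrated and the number of machines is part of the input. Our main result is a randomized algorithm that runs in expected polynomial time and always returns a $2^{O(\sqrt{\log n\log\log n})}$-approximate schedule for $n$ jobs. It uses no extra speed and no extra machines, and the sizes, weights and speeds are unrestricted. To our knowledge, no ratio of $n^{o(1)}$ was known for this problem. We also prove that the problem is APX-hard on identical machines, even when sizes and weights are polynomially bounded. Thus, unless P = NP, the approximation scheme known for one machine does not extend to arbitrarily many.

## 1. INTRODUCTION

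We study the problem of scheduling jobs with release dates on parallel machines so as to minimize the weighted sum of their flow times. The flow time of a job is the time from its release to its completion. A job may be interrupted and resumed on any machine, but it cannot use two machines at once.

The single machine problem is now well understood. Chekuri and Khanna [10] gave a quasi-polynomial time approximation scheme (QPTAS) for polynomially bounded sizes or weights. Batra, Garg and Kumar [7] obtained a constant ratio in pseudo-polynomial time, and Feige, Kulkarni and Li [13] made the running time polynomial. Rohwedder and Wiese [21] reduced the ratio to $2+\epsilon$, and Armbruster, Rohwedder and Wiese [1] gave a PTAS.

Chekuri and Khanna ended their paper by pointing to the lack of any nontrivial algorithm for the weighted problem on several machines. For a *constant* number of machines and suitably bounded data, QPTASs have since been found, both without migration [3] and with it [2]. When the number of machines is part of the input, the good guarantees that we know of all relax the problem. Without weights, polylogarithmic ratios are known [18, 14, 5]. Without release dates, even general cost functions can be approximated [19, 4]. With $(1+\epsilon)$ times faster machines, a constant ratio is attainable online [9].

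There was reason for pessimism about the unrelaxed problem. Chekuri, Khanna and Zhu [11] proved a polynomial lower bound for online algorithms on two or more machines, and the weighted problem on identical machines has been described as $n^{\Omega(1)}$-hard to approximate [5].

**Results:** We show that there is no polynomial barrier offline when migration is allowed. For any number of uniformly related machines, we compute a $2^{O(\sqrt{\log n\log\log n})}$-approximate preemptive migratory schedule in expected polynomial time (Theorem 2). Randomness affects only the running time.

We then show that some loss is necessary. With migration, and with the number of identical machines part of the input, the problem is APX-hard even for polynomially bounded data (Theorem 3). This is the regime in which [10] gives a QPTAS for one machine. Earlier inapproximability results for preemptive flow time on parallel machines, such as [14], concern to our knowledge the model without migration.

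**Techniques:** As in [6, 19], we choose a deadline for each job. Feasibility is then a maximum flow problem, and postponing a deadline amounts to buying an arc in its residual network. We align deadlines with a hierarchy of intervals, as in [7, 21]. Our hierarchy has large degree and small depth, so we can afford a polylogarithmic loss at each level.

The difficulty is that the subintervals of an interval interact through many partially processed jobs, far too many to record in a dynamic program. Chekuri and Khanna compress their states by showing that schedules follow a fixed order up to a few exceptions. We apply this idea to *cuts* instead of schedules. Once the residual network is suitably ordered, the cuts fall into $n^{O(\log n)}$ types. For cuts of one type, the interaction can be replaced by monotone prices on individual vertices, and the subintervals become independent.

An uncrossing argument then breaks the optimum inside each subinterval into solutions of simple subproblems, of which there are only polynomially many. We combine these by randomized rounding inside the ellipsoid method, following Carr et al. [8]. The types are never enumerated and enter only through a union bound.

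**Organization:** Section 2 sets up the residual network for a slotted version of the problem, and Section 3 analyzes its cuts. Section 4 gives the algorithm for slotted instances. Section 5 reduces general instances to slotted ones. Section 6 proves hardness, and Section 7 lists open problems.

### 1.1 Notation

Job $j$ has size $p_j>0$, release date $r_j$ and weight $w_j>0$, and $p(A)$ is the total size of a set $A$ of jobs. The speeds are $1=s_1\ge\dots\ge s_m$, and $s(k)=s_1+\dots+s_{\min(k,m)}$. Logarithms are to base 2, and powers of two may have negative exponents. We assume that $n$ exceeds a suitable constant.

Given deadlines $d_j$, let $n_A(t)$ be the number of jobs $j\in A$ whose *window* $[r_j,d_j)$ contains $t$. The flow formulations of [16, 12] show that the deadlines can be met if and only if

$$p(A)\le\int s(n_A(t))\,dt\qquad\text{for every set } A \text{ of jobs},\tag{1}$$

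and that a schedule can then be found in polynomial time.

A *slotted instance* has slots $1,\dots,H$ with integer capacities $m_t\ge0$, and jobs with integer sizes and release slots. A solution gives each job a window $I_j$ of consecutive slots starting at $r_j$, and costs $\sum_jw_j|I_j|$. An *allocation* consists of numbers $x_{jt}\in[0,1]$, for $t\in I_j$, with $\sum_jx_{jt}\le m_t$ and $\sum_tx_{jt}\le p_j$. The windows are *feasible* if some allocation completes every job. By the max-flow min-cut theorem this is equivalent to

$$p(A)\le\sum_t\min\{m_t,n_A(t)\}\qquad\text{for every } A.\tag{2}$$

In Sections 2–4 we fix a slotted instance that has a feasible solution, at most $n$ jobs, and $H\le n^{O(1)}$.

## 2. EXTENDING WINDOWS BY BUYING ARCS

### 2.1 Aligned Windows

Let $B\ge2$ be an integer to be chosen later, and let $D$ be least with $B^{D-1}\ge H$. We *shift* the instance by prepending fewer than $B^{D-1}$ slots of capacity zero, and we append such slots until there are $B^D$ in all. For $0\le h\le D$, partition the slots into consecutive *intervals of height $h$*, each of length $B^h$. Let $I_j(h)$ run from $r_j$ to the end of the interval of height $h$ that contains $r_j$.

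LEMMA 1. *For some shift there are heights $h_j^*$ such that the windows $I_j(h_j^*)$ are feasible and $\sum_jw_jB^{h_j^*}\le DB\cdot\mathrm{OPT}$.*

PROOF. Choose the shift uniformly at random. Let $h^*_j$ be the least height of an interval containing the optimal window of $j$, and let $\ell$ be the length of that window. If $h_j^*=h\ge1$, the window meets two intervals of height $h-1$. This has probability at most $(\ell-1)/B^{h-1}$. Hence $\mathbf E[B^{h_j^*}]\le1+DB(\ell-1)\le DB\ell$. □

We try every shift and keep the best result. For each shift, the algorithm starts with all heights $h_j=0$ and raises them in phases. The *deficit* $\phi$ is the work left undone by a maximum allocation for the current windows. It is an integer, and we stop when it is zero.

### 2.2 An Ordered Residual Network

LEMMA 2. *In polynomial time we can find a maximum allocation $x$ and numbers $\alpha_j,\beta_t$ such that $x_{jt}=\min\{1,\max\{0,\alpha_j-\beta_t\}\}$ for all $t\in I_j(h_j)$.*

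PROOF. Take any maximum allocation. Among allocations with the same job totals and slot totals, minimize $\frac12\sum x_{jt}^2$. This convex quadratic program can be solved exactly in polynomial time [17]. The stated formula is its Karush–Kuhn–Tucker condition, where $\alpha$ and $\beta$ are the multipliers of the totals. Given $x$, they can be found by linear programming. □

For each job $j$ and each $h$ with $h_j<h\le D$, create a *shadow* $(j,h)$. Its window is $I_j(h)\setminus I_j(h_j)$, its allocation is zero, and its $\alpha$ value is $-\infty$. Jobs and shadows are called *tasks*.

The vertices of the network are the tasks and the slots. For every task $u$ and every slot $t$ in its window, there is an arc $u\to t$ of capacity $1-x_{ut}$ and an arc $t\to u$ of capacity $x_{ut}$. In addition we may buy *links*. The link $j\to(j,h)$ has infinite capacity and costs $w_jB^h$. Let $N$ be the number of vertices and put $L=\lceil\log N\rceil+2$.

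Order the tasks by $\alpha$ and the slots by $\beta$, breaking ties arbitrarily. *Upper* and *lower sets* refer to these orders. By Lemma 2, wherever it is defined,

$$x_{ut}\text{ is nondecreasing in }u\text{ and nonincreasing in }t.\tag{3}$$

Let $V$ be a vertex set, $E$ a set of links, and $\sigma,\tau$ nonnegative functions on vertices. Consider flows in the network induced by $V$, with the links $E$ bought, in which at most $\sigma(v)$ units start at $v$ and at most $\tau(v)$ units end at $v$. Their maximum value is

$$f_V(E;\sigma,\tau)=\min_{Y\subseteq V}\big[\kappa_{V,E}(Y)+\sigma(V\setminus Y)+\tau(Y)\big],$$

where $\kappa_{V,E}(Y)$ is the capacity of the arcs from $Y$ to $V\setminus Y$. We omit $V$ when it is the whole network. Let $\sigma_0(j)$ be the unfinished work of job $j$ and $\tau_0(t)$ the unused capacity of slot $t$. Both are zero on all other vertices.

LEMMA 3. *(a) For the shift of Lemma 1, some link set $E$ of cost at most $DB\cdot\mathrm{OPT}$ has $f(E;\sigma_0,\tau_0)\ge\phi$.*

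*(b) For any $E$, raising each job to the greatest height bought for it in $E$ reduces the deficit by at least $f(E;\sigma_0,\tau_0)/D$.*

PROOF. (a) Buy $j\to(j,h_j^*)$ whenever $h_j^*>h_j$. The heights $\max\{h_j,h^*_j\}$ are feasible, so with these windows $x$ has an augmenting flow of value $\phi$. Route its new arcs through the shadows.

(b) Divide a maximum flow by $D$ and merge each job with its at most $D$ shadows. The result is an augmenting flow for the new windows. □

## 3. THE STRUCTURE OF CUTS

We arrange the vertices in a tree of *blocks*. The block of an interval consists of its slots, the jobs released in it, and their shadows. For height $h\ge1$, its children are the blocks of its $B$ subintervals, in time order. The block of a single slot $t$ has one leaf child for each job released at $t$, holding that job and its shadows, followed by the leaf $\{t\}$. Leaves have *rank* 0, and the block of an interval of height $h$ has rank $h+1$.

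Fix a block $V$ with children $V_1,V_2,\dots$. A task of $V_i$ is a *hub* of $V$ if its window contains a slot of $V\setminus V_i$. Such a window contains every slot of the later children and no slot of the earlier ones. This is clear for the block of a single slot. At height $h\ge1$ it holds because the hubs are among the jobs with $h_j\ge h$ and the shadows $(j,h')$ with $h_j<h\le h'$. We write $u\prec t$ if the hub $u$ lies in an earlier child than the slot $t$.

For $X,Y\subseteq V$ and a slot $t\in V$ define

$$Q_t(X,Y)=\begin{cases}\sum_{u\prec t,\ u\notin X}x_{ut}&\text{if }t\in Y,\\[2pt] \sum_{u\prec t,\ u\in X}(1-x_{ut})&\text{if }t\notin Y.\end{cases}$$

Put $Q(X,Y)=\sum_tQ_t(X,Y)$ and $Q(X)=Q(X,X)$. Thus $Q(X,Y)$ is the capacity cut between different children when hubs take their side from $X$ and slots take theirs from $Y$. Links lie inside leaves, so

$$\kappa_{V,E}(Y)=Q(Y)+\sum_i\kappa_{V_i,E}(Y\cap V_i).\tag{4}$$

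Let $R(X,Y)$ be the number of pairs $u\prec t$ with both $u$ and $t$ in the symmetric difference $X\triangle Y$. If $a,b\in\{0,1\}$ indicate the sides of $u$ and $t$, the pair contributes $(1-x_{ut})a+x_{ut}b-ab$ to a cut. Only the last term involves both sides, and so

$$\big|Q(X)+Q(Y)-Q(X,Y)-Q(Y,X)\big|\le R(X,Y).\tag{5}$$

### 3.1 Types

Let $U_{\le i}$ be the set of hubs in the first $i$ children. The *disorder* of $X$ after child $i$ is

$$e_i(X)=\max_Z\ \min\big\{|(X\setminus Z)\cap U_{\le i}|,\ |(Z\setminus X)\cap U_{\le i}|\big\},$$

where $Z$ ranges over the upper sets of tasks. It is nondecreasing in $i$.

Let $Z_i(X)$ be the smallest upper set containing as many hubs of $U_{\le i}$ as $X$ does. For this set the two counts are equal. As $Z$ grows, the first count can only fall and the second can only rise. Their common value is therefore $e_i(X)$.

Round each positive $e_i(X)$ up to a power of two, leave zero unchanged, and call the result $\rho_i$. The children with $\rho_i=\rho$ are consecutive and form *epoch $\rho$*. There are at most $L$ possible values of $\rho$.

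DEFINITION 3.1. *The type of $X$ consists of the sequence $(\rho_i)$ and, for each epoch, the sets $Z_i(X)$ of its first and last child. The set of the last child is the reference set $Z^\rho$ of the epoch.*

There are at most $(N+1)^{3L}$ types. Given a type, let $\mathrm{dev}_\rho(Y)$ count the hubs of epoch $\rho$ that lie in $Y\triangle Z^\rho$. Then

$$\mathrm{dev}_\rho(X)\le2\rho\qquad\text{for every }X\text{ of this type.}\tag{6}$$

For a slot $t\in V_{i+1}$ put $\rho(t)=\rho_i$, with $\rho_0=0$. The next lemma says that disorder among earlier hubs makes one side expensive for $t$, and that the type determines which side.

LEMMA 4. *Fix a type and a slot $t$. There is a side, inside or outside, such that $Q_t(X,Y)\ge\rho(t)/4$ whenever $X$ has this type and $Y$ puts $t$ on that side.*

PROOF. Assume $\rho(t)>0$. Let $i$ be the first child of epoch $\rho(t)$, and let $Z=Z_i(X)$, which the type records. All hubs of $U_{\le i}$ precede $t$. More than $\rho(t)/2$ of them lie in $Z\setminus X$, and equally many lie in $X\setminus Z$.

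If $x_{ut}\ge1/2$ for all $u\in Z\cap U_{\le i}$, choose the inside, where each hub of the first kind contributes at least $1/2$. Otherwise (3) gives $x_{ut}<1/2$ for all $u\in U_{\le i}\setminus Z$. Then choose the outside, where each hub of the second kind contributes at least $1/2$. □

### 3.2 Prices

Fix numbers $c>0$ and $\Lambda\ge1$. Put $\pi_0=c$, and $\pi_\rho=c/(\Lambda\rho)$ for $\rho\ge1$. For $X\subseteq V$ define

$$\Pi_X(Y)=25\Lambda\big(Q(X,Y)+Q(Y,X)\big)+\sum_\rho\pi_\rho\,\mathrm{dev}_\rho(Y),$$

where deviations refer to the type of $X$. We will use $\Pi_X(Y)$ as a substitute for $Q(Y)$.

LEMMA 5. *(a) If $Q(X)\le c/(48\Lambda)$, then $\Pi_X(Y)\ge\min\{c,Q(Y)\}-c/2$ for every $Y$.*

*(b) If $Y$ has the type of $X$, then $\Pi_X(Y)\le825\Lambda(Q(X)+Q(Y))+2Lc/\Lambda$.*

*(c) We can write $\Pi_X(Y)=\sigma_X(V\setminus Y)+\tau_X(Y)$, where $\sigma_X,\tau_X\ge0$ vanish outside the hubs and slots. On the hubs of any one child, and on its slots, $\sigma_X$ is nondecreasing and $\tau_X$ is nonincreasing.*

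PROOF. (a) We may assume $\Pi_X(Y)<c$. Then $\mathrm{dev}_\rho(Y)\le\Lambda\rho$ for all $\rho$, including $\rho=0$. Every hub of $X\triangle Y$ is a deviation of $X$ or of $Y$. By (6), the number of such hubs that precede a slot $t$ is at most

$$\sum_{\rho\le\rho(t)}(\Lambda+2)\rho\le6\Lambda\rho(t).$$

If $t\in X\triangle Y$, Lemma 4 gives $\rho(t)\le4(Q_t(X,X)+Q_t(X,Y))$. Hence $R(X,Y)\le24\Lambda(Q(X)+Q(X,Y))$. Now (5) yields $Q(Y)\le\Pi_X(Y)+24\Lambda Q(X)\le\Pi_X(Y)+c/2$.

(b) By (6), at most $8\rho(t)$ hubs of $X\triangle Y$ precede $t$. The expensive side of Lemma 4 is the same for $X$ and $Y$. So $\rho(t)\le4(Q_t(X,X)+Q_t(Y,Y))$ for every $t\in X\triangle Y$, and $R(X,Y)\le32(Q(X)+Q(Y))$. By (5),

$$Q(X,Y)+Q(Y,X)\le33(Q(X)+Q(Y)).$$

By (6) again, each epoch adds at most $2c/\Lambda$ to the deviation term.

(c) For a slot $t$ and a hub $u$ of epoch $\rho$, take

$$\sigma_X(t)=25\Lambda\sum_{u'\prec t,\ u'\in X}(1-x_{u't}),\qquad \tau_X(t)=25\Lambda\sum_{u'\prec t,\ u'\notin X}x_{u't},$$

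$$\sigma_X(u)=25\Lambda\sum_{t'\succ u,\ t'\in X}x_{ut'}+\pi_\rho\mathbf 1[u\in Z^\rho],$$

$$\tau_X(u)=25\Lambda\sum_{t'\succ u,\ t'\notin X}(1-x_{ut'})+\pi_\rho\mathbf 1[u\notin Z^\rho].$$

Within one child the ranges of summation are fixed, so monotonicity follows from (3). □

## 4. AN ALGORITHM FOR SLOTTED INSTANCES

We use the parameters

$$M=2L+5,\quad \xi=512M^2L^4,\quad \Gamma=\xi^{D+1},\quad \Lambda=8L\Gamma,\quad K=6600\Lambda\Gamma.$$

Here $\xi=O(\log^6N)$ is the loss per level of the tree.

A *subproblem* is a tuple $S=(V,\sigma,\tau,c)$, where $V$ is a block and the *target* $c$ is a power of two. Let $\mathrm{opt}(S)$ be the least cost of a link set $E$ with $f_V(E;\sigma,\tau)\ge c$, or $\infty$ if there is none. If $V$ has rank $k$, we say that a link set $E$ is *acceptable* for $S$ if

$$K\kappa_{V,E}(Y)+\sigma(V\setminus Y)+\tau(Y)\ge c/\xi^k\qquad\text{for all }Y\subseteq V.\tag{7}$$

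One minimum cut computation tests this condition. Call $Y$ *light* if $Q(Y)\le c/K$. Every set that violates (7) is light, and every light set satisfies the hypothesis of Lemma 5(a).

We build a table from the leaves upward with the following invariant. Every stored link set is acceptable, and if $\mathrm{opt}(S)<\infty$ then a set of cost at most $\xi^k\,\mathrm{opt}(S)$ is stored for $S$. A leaf has at most $2^D\le N$ link sets, so leaves are solved by enumeration. From now on fix a subproblem $S=(V,\sigma,\tau,c)$ of rank $k\ge1$.

### 4.1 Pieces

A *scale* is a power of two in $(c/(16N),c]$. There are at most $L+2$ scales, and the smallest is at most $c/(8N)$. A child $V_i$ has the following *source chains*, each a totally ordered family of at most $N+1$ functions on $V_i$:

- the single function $\sigma$, restricted to $V_i$;
- for each scale $a$, the functions equal to $a$ on an upper set of the slots in $V_i$ and zero elsewhere;
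- for each scale $a$, the functions equal to $a$ on an upper set of the hubs of $V$ in $V_i$ and zero elsewhere.

The *sink chains* are defined in the same way from $\tau$ and lower sets. There are at most $M$ chains of each kind.

Let $\gamma$ be the largest power of two not exceeding $c/(16M^2L)$. A *piece* of $S$ is a subproblem $(V_i,\sigma',\tau',\delta)$ in which $\sigma'$ belongs to a source chain, $\tau'$ belongs to a sink chain, and $\gamma/N\le\delta\le\gamma$. At most $L$ targets $\delta$ are possible.

A piece is *active* for $X\subseteq V$ if $\sigma'\le\sigma+\sigma_X$ and $\tau'\le\tau+\tau_X$ on $V_i$. Let $\mathcal A(X,i,\delta)$ be the set of active pieces in child $i$ with target $\delta$. For a vector $z$ that gives each piece a value in $[0,1]$, put

$$\mathrm{val}_X(z)=\sum_{i,\delta}\delta\cdot\min\Big\{1,\sum_{S'\in\mathcal A(X,i,\delta)}z_{S'}\Big\}.$$

We identify a set of pieces with its indicator vector. Our aim is a cheap set of pieces that has large value for all light $X$ at once. The following uncrossing lemma bounds how often a link of the optimum has to be paid for. We write $E[W]$ for the links of $E$ with both ends in $W$.

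LEMMA 6. *Let $\sigma_1\le\sigma_2\le\cdots$ and $\tau_1\le\tau_2\le\cdots$ be sequences of at most $N+1$ functions on $V_i$. Let $E$ be a link set and let $\delta>0$. We can select pairs $(a,b)$ and link sets $E_{ab}$ such that:*

1. *$f_{V_i}(E_{ab};\sigma_a,\tau_b)\ge\delta$ for each selected pair;*
2. *the sets $E_{ab}$ have total cost at most $L\cdot\mathrm{cost}(E[V_i])$;*
3. *if $f_{V_i}(E;\sigma_{a'},\tau_{b'})\ge L\delta$, then some selected pair has $a\le a'$ and $b\le b'$.*

PROOF. Say that $(a,b)$ *serves* $(a',b')$ if $a\le a'$ and $b\le b'$. It is enough to serve the minimal pairs with flow at least $L\delta$. List them as $(a_j,b_j)$, with $a_j$ increasing and $b_j$ decreasing. There are fewer than $2^L$ of them.

We prove the following by induction on $r$. *If $W\subseteq V_i$, and $J$ is a range of fewer than $2^r$ indices with $f_W(E;\sigma_{a_j},\tau_{b_j})\ge r\delta$ for all $j\in J$, then $J$ can be served at cost at most $r\cdot\mathrm{cost}(E[W])$.* The lemma is the case $r=L$ and $W=V_i$.

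An empty range needs nothing. Otherwise let $j$ be a middle index of $J$, and let $j'\ge j$ be the last index of $J$ with $f_W(E;\sigma_{a_j},\tau_{b_{j'}})\ge\delta$. Select $(a_j,b_{j'})$ with the link set $E[W]$. This serves the indices $j,\dots,j'$. If $j'$ is the last index of $J$, apply induction in $W$ to the indices before $j$.

Otherwise there is a cut $Y\subseteq W$ of value less than $\delta$ for the pair $(a_j,b_{j'+1})$. Decompose the flow of each remaining index into paths.

- For an index before $j$, the sources are bounded by $\sigma_{a_j}$. A path that is not contained in $Y$ either starts outside $Y$ or uses an arc leaving $Y$. Such paths carry less than $\delta$, so at least $(r-1)\delta$ flows within $Y$.
- For an index after $j'$, the sinks are bounded by $\tau_{b_{j'+1}}$. A path that meets $Y$ either ends in $Y$ or uses an arc leaving $Y$. So at least $(r-1)\delta$ flows within $W\setminus Y$.

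Apply induction to the first range in $Y$ and to the second in $W\setminus Y$. The cost bound follows because $E[Y]$ and $E[W\setminus Y]$ are disjoint. □

LEMMA 7. *If $\mathrm{opt}(S)<\infty$, there is a set $\mathcal S^*$ of pieces with $\sum_{S'\in\mathcal S^*}\mathrm{opt}(S')\le M^2L^2\,\mathrm{opt}(S)$ and $\mathrm{val}_X(\mathcal S^*)\ge\gamma$ for every light $X$.*

PROOF. Let $E$ be optimal for $S$. Apply Lemma 6 to each child, each pair of a source chain and a sink chain, and each target $\delta$. Let $\mathcal S^*$ consist of the pieces so obtained. The cost bound is immediate.

Fix a light $X$. Let $\hat\sigma(v)$ be the sum of all scales that are at most $\sigma_X(v)$, and define $\hat\tau$ in the same way from $\tau_X$. Then $\hat\sigma(v)\ge\min\{c,\sigma_X(v)\}-c/(8N)$, and likewise for $\hat\tau$. By Lemma 5(a), every $Y$ satisfies

$$\hat\sigma(V\setminus Y)+\hat\tau(Y)\ \ge\ \min\{c,\Pi_X(Y)\}-c/8\ \ge\ \min\{c,Q(Y)\}-5c/8.$$

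Put $\mu_i=f_{V_i}(E;\sigma+\hat\sigma,\tau+\hat\tau)$, and let $Y$ be the union of minimum cuts for these flows. Using (4) and $f_V(E;\sigma,\tau)\ge c$, we get

$$\sum_i\mu_i\ \ge\ \sum_i\kappa_{V_i,E}(Y\cap V_i)+\sigma(V\setminus Y)+\tau(Y)+\min\{c,Q(Y)\}-\frac{5c}8\ \ge\ \frac c4.$$

By Lemma 5(c), on $V_i$ the function $\sigma+\hat\sigma$ is a sum of one member of each source chain, and each summand is at most $\sigma+\sigma_X$. The same holds for sinks. Divide the paths of a maximum flow among the pairs of summands. Some pair receives at least $\mu_i/M^2$.

For $\mu_i>0$, let $\delta_i$ be the largest power of two not exceeding $\min\{\gamma,\mu_i/(M^2L)\}$. If $\delta_i\ge\gamma/N$, then by Lemma 6 the set $\mathcal S^*$ contains a piece of $\mathcal A(X,i,\delta_i)$. We are done if some $\delta_i$ equals $\gamma$. Otherwise $\sum_i\delta_i\ge c/(8M^2L)\ge2\gamma$, and the terms below $\gamma/N$ contribute at most $\gamma$ to this sum. □

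Now discard the pieces for which the table stores nothing. The *cost* of a remaining piece is the cost of its stored link set. For a set $\mathcal S$ of pieces, let $E(\mathcal S)$ be the union of their link sets.

LEMMA 8. *Let $X$ be light and $\mathrm{val}_X(\mathcal S)\ge\gamma/4$. Then, with $E=E(\mathcal S)$, inequality (7) holds for every $Y$ of the type of $X$.*

PROOF. We may assume that $Y$ is light. Lemma 5(b) gives

$$\Pi_X(Y)\le1650\Lambda c/K+2Lc/\Lambda=c/(2\Gamma).$$

In each child that has an active piece of $\mathcal S$, take one with the largest target. Targets are powers of two, so the chosen targets sum to at least $\gamma/8$. Apply the acceptability of each chosen piece to $Y\cap V_i$ and add the inequalities. Because the pieces are active, this gives

$$K\kappa_{V,E}(Y)+\sigma(V\setminus Y)+\tau(Y)+\Pi_X(Y)\ \ge\ \frac{\gamma}{8\xi^{k-1}}\ \ge\ \frac{2c}{\xi^k}.$$

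The lemma follows since $\Gamma\ge\xi^k$. □

### 4.2 Choosing the Pieces

LEMMA 9. *Given the table entries of its pieces, the entry of $S$ can be computed in expected polynomial time.*

PROOF. For a budget $\theta\ge0$, let $\mathcal Z_\theta$ be the set of vectors $z$ with entries in $[0,1]$, cost at most $\theta$, and $\mathrm{val}_X(z)\ge\gamma$ for all light $X$. Replacing each minimum in $\mathrm{val}_X$ by either of its arguments describes $\mathcal Z_\theta$ by linear inequalities of polynomial encoding length. If $\mathrm{val}_X(z)<\gamma$ for a light $X$, choosing the smaller arguments gives a violated inequality.

We run the ellipsoid method [15] on $\mathcal Z_\theta$. Given a query point $z$, we first check the bounds on its entries and its cost. If these hold, we repeat the following trial until it is conclusive.

1. In each of $21L^2$ rounds, sample every piece $S'$ independently with probability $z_{S'}$. Let $\mathcal S$ be the set of all sampled pieces.
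2. If $\mathcal S$ costs more than $84L^2\theta$, the trial is inconclusive.
3. Otherwise, if $E(\mathcal S)$ is acceptable, store it and stop.
4. Otherwise find a set $Y$ that violates (7). It is light. If $\mathrm{val}_Y(z)<\gamma$, return the violated inequality. If not, the trial is inconclusive.

We claim that a trial is conclusive with probability at least $1/2$. From each type that contains a light set $X$ with $\mathrm{val}_X(z)\ge\gamma$, fix one such set as its representative.

For a representative $X$, the value of the sample from a single round is a sum of independent terms in $[0,\gamma]$, one for each pair $(i,\delta)$. Its mean is at least $(1-1/e)\gamma$. By the Chernoff bound, it is below $\gamma/4$ with probability at most $\exp(-0.18(1-1/e))<0.9$. Hence $\mathrm{val}_X(\mathcal S)\ge\gamma/4$ holds for all representatives, except with probability at most

$$(N+1)^{3L}\,0.9^{21L^2}\le1/4.$$

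By Markov's inequality, step 2 rejects with probability at most $1/4$. Suppose that neither bad event occurs and that step 4 is reached. By Lemma 8, the type of $Y$ has no representative. In particular $\mathrm{val}_Y(z)<\gamma$. This proves the claim.

Thus, in expected polynomial time, we either store an acceptable set of cost at most $84L^2\theta$ or learn that $\mathcal Z_\theta$ is empty. We first try $\theta=0$. We then start at the least positive cost of a piece and keep doubling, until we succeed or have tried a budget above the total cost of all pieces.

If $\mathrm{opt}(S)<\infty$, then by Lemma 7 and the invariant, $\mathcal Z_\theta$ is nonempty once $\theta$ reaches the cost of $\mathcal S^*$, which is at most $M^2L^2\xi^{k-1}\mathrm{opt}(S)$. The stored set therefore costs at most $168M^2L^4\xi^{k-1}\mathrm{opt}(S)\le\xi^k\mathrm{opt}(S)$. □

THEOREM 1. *For feasible slotted instances with at most $n$ jobs and $n^{O(1)}$ slots, a $2^{O(\sqrt{\log n\log\log n})}$-approximate solution can be computed in expected polynomial time.*

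PROOF. Take $B=2^{\lceil\sqrt{\log n\log\log n}\,\rceil}$. Then $D=O(\sqrt{\log n/\log\log n})$ and $N=n^{O(1)}$. Both $\Gamma$ and $K$ are $2^{O(\sqrt{\log n\log\log n})}$.

In each phase we solve the root subproblem with functions $\sigma_0,\tau_0$ and with target the largest power of two not exceeding $\phi$. This requires its pieces, their pieces, and so on. We count these subproblems.

The exponents of all targets and scales lie in a range of length $O(D\log N)$. A piece either inherits its source function or replaces it, and never adds two of them. Hence every source function is a restriction of $\sigma_0$, or is determined on its block by a scale, an upper set and an ancestor block. The same holds for sink functions. The table therefore has polynomial size.

Consider the shift of Lemma 1. By Lemma 3(a), the root entry $E$ costs at most $\Gamma DB\cdot\mathrm{OPT}$. By (7), $f(E;\sigma_0,\tau_0)\ge\phi/(2K\Gamma)$. By Lemma 3(b), each phase removes at least a $1/(2DK\Gamma)$ fraction of the deficit. The deficit is an integer and starts at no more than $nH$, so there are $O(DK\Gamma\log n)$ phases. The same bound on the number of phases holds for every shift, because buying all links always gives flow $\phi$.

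The initial windows cost at most OPT. The final windows therefore cost $O(BD^2K\Gamma^2\log n)\cdot\mathrm{OPT}$. □

## 5. REDUCTION TO SLOTTED INSTANCES

As Feige, Kulkarni and Li [13] do for one machine, we solve pairs of adjacent size classes separately. To combine the solutions on parallel machines we need a little spare capacity. The next lemma provides it. Put $\eta=1/(8n^2)$.

LEMMA 10. *In an instance with at most $n$ jobs, multiplying all sizes by $1+\eta$ increases the optimum by a factor of $O(\log n)$.*

PROOF. Fix an optimal schedule with completion times $C_j$. For each power of two $\ell$, cut time into cells of length $\ell$. A job is *prominent* in a cell if it occupies machine 1 there for time at least $\ell/(2n)$. A cell is *full* if machine 1 is busy there for time at least $3\ell/4$. The prominent jobs of a full cell occupy machine 1 for time at least $\ell/4$.

In each full cell whose prominent jobs all have size less than $2\ell$, *mark* a prominent job of least weight with $\ell$. Let $\ell_j$ be the largest mark of $j$, or zero if it has none. Set $d_j=C_j+p_j+2\ell_j$.

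We pay for a mark by charging each prominent job $i$ of its cell $8w_i$ per unit of time spent there on machine 1. For one value of $\ell$, job $i$ is charged at most $8w_ip_i$. It is charged only if $p_i/2<\ell\le2np_i$. Since $\sum_iw_ip_i\le\mathrm{OPT}$, the new deadlines cost $O(\log n)\cdot\mathrm{OPT}$.

It remains to verify (1) for the enlarged sizes. Let $p^*$ be the largest size in a nonempty set $A$, and take the power of two $\ell\in(p^*/4,p^*/2]$. Then $\eta\,p(A)\le\ell/(2n)$. Call $j$ *relaxed* if $d_j\ge C_j+2\ell$. The largest job of $A$ is relaxed. Choose a relaxed $j\in A$ with $C_j$ maximum, and consider the first cell of length $\ell$ that starts at or after $C_j$. This cell lies in the new window of $j$.

At all times, $s(n_A(t))$ is at least the rate at which the optimal schedule works on $A$. Whenever, within our cell, machine 1 is not running a job of $A$, it is larger by at least 1, because $j$ could use that machine. So we are done if such times have total length at least $\ell/(2n)$.

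Otherwise the cell is full and all its prominent jobs belong to $A$. One of them has size at least $2\ell$ or is marked with $\ell$. That job is relaxed and completes after $C_j$, a contradiction. □

THEOREM 2. *For weighted flow time with preemption and migration on any number of uniformly related machines, there is a randomized algorithm that runs in expected polynomial time and always returns a $2^{O(\sqrt{\log n\log\log n})}$-approximate schedule.*

PROOF. Let $b=16n^3$, and let $J_k$ be the set of jobs with size in $[b^k,b^{k+1})$. For each nonempty set $J_{k-1}\cup J_k$ we will find deadlines that are feasible for the sizes $(1+\eta/2)p_j$. Each job then takes the later of its two deadlines.

The result is feasible for the original instance. Indeed, let $k$ be the highest class met by a set $A$, and let $A'=A\cap(J_{k-1}\cup J_k)$. The other jobs of $A$ have total size at most $nb^{k-1}=(\eta/2)b^k$. So $p(A)\le(1+\eta/2)p(A')$, and (1) for $A$ follows from the corresponding inequality for $A'$.

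Fix $k$ and scale time so that the sizes in $J_{k-1}\cup J_k$ lie in $[1,b^2)$. Even after enlargement, their total is at most $G=2nb^2$. Any schedule can be changed, without delaying a completion, so that machine 1 is busy whenever a released job is unfinished. All flow times are then at most $G$. Hence feasible deadlines may be truncated to $r_j+G$.

Split the jobs wherever consecutive release dates differ by more than $G$. After truncation, the windows of different parts are disjoint, so we can treat each part separately. We may assume that its release dates lie in $[0,nG]$.

Let $q=4G/\eta$. Round speeds down and release dates up to multiples of $1/q$. Cut $[0,(n+2)G]$ into steps of length $1/q$. Replace each step by $q$ slots, where the capacity of the $i$th slot is the number of machines of speed at least $i/q$. Job $j$ is released at the first slot of its first step and has size $\lceil q^2(1+\eta/2)p_j\rceil$. There are $n^{O(1)}$ slots. For windows made of whole steps, the right side of (2) equals $q^2$ times the right side of (1) for the rounded speeds.

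Take an optimal schedule of the part for the sizes $(1+\eta)p_j$, with flow times at most $G$. Delay it by $1/q$ and run it at the rounded speeds. Each job loses at most $G/q=\eta/4$ units of work, so it still receives at least $(1+\eta/2)p_j+1/q^2$. Rounding completions up to whole steps gives a feasible slotted solution. Its cost is at most $3q^2$ times the cost of the schedule.

Conversely, extend the windows of any feasible slotted solution to whole steps. This gives feasible deadlines for the sizes $(1+\eta/2)p_j$. Since $|I_j|\ge q^2$, they satisfy $d_j-r_j\le|I_j|/q^2+2/q\le3|I_j|/q^2$.

Every job lies in two parts, so the optima of the parts, with their original sizes, sum to at most $2\,\mathrm{OPT}$. Lemma 10 and Theorem 1 complete the proof. □

## 6. HARDNESS OF APPROXIMATION

We reduce from three-dimensional matching. By a theorem of Petrank [20], there is a constant $0<\epsilon<1/6$ for which the following problem is NP-hard. Given a family $\mathcal F$ of $O(q)$ triples on $\{1,\dots,3q\}$, distinguish the case that it contains $q$ disjoint triples from the case that it contains at most $(1-6\epsilon)q$ disjoint triples.

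We first build a slotted instance in which jobs pay penalties for being late. Let $g=\lceil72q|\mathcal F|/\epsilon\rceil$. An *$i$-pause* is a run of slots of capacity zero, whose length we fix later. For each triple $T$ and each $a\in T$, the *gadget* $(T,a)$ consists of the following segments, in order.

| Segment | Slots | Capacity | Spare | Followed by |
|---|---|---|---|---|
| In | $g^2$ | $a-1+2g$ | $a-1$ | |
| Conflict | $1$ | $g$ | | 1-pause |
| Narrow | $g+1$ | $2g$ | | 2-pause |
| Mid | $g^2$ | $a+1+g$ | $a$ | 3-pause |
| Out | $g^2$ | $a+1+g$ | $a+1$ | 4-pause |

The slots of In, Mid and Out are *wide*. Their *spare* values are labels used below. The *column* of $T$ consists of its three gadgets, a 5-pause, a *tail* of three slots of capacity $g$, and a 6-pause. The instance consists of all the columns, followed by a 7-pause.

Each job must finish by its *hard stop*. Some jobs also have a *soft stop*. They are *late*, and pay a penalty, if they finish after it. In the table, "stop $i$" means the end of the first $i$-pause after the job's release.

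| Jobs | Release | Size | Soft stop | Hard stop | Penalty |
|---|---|---|---|---|---|
| $g$ pool jobs per gadget | start of In | $g^2+1$ | 1 | 2 | $1/g$ |
| $g$ relay jobs per gadget | start of Narrow | $g$ | | 3 | |
| one gate job per gadget | start of Mid | $g^2$ | 3 | 4 | $1$ |
| $g$ triple jobs per column | start of column | $3(3g^2+g+2)$ | 5 | 6 | $1/g$ |
| long jobs $k=1,\dots,3q$ | first slot | $p_k$ | | 7 | |

Here $p_k$ is the number of wide slots with spare at least $k$, plus $g^2$ if $k=1$. A pool, gate or triple job that is on time must run in every non-pause slot between its release and its soft stop.

LEMMA 11. *If $\mathcal F$ contains $q$ disjoint triples, there is an integral allocation that completes all jobs with penalty $|\mathcal F|+5q$.*

PROOF. In the column of an unchosen triple, only the triple jobs are late. They use the tail in place of the three Conflict slots. The relay jobs run in Narrow. The free capacity of each wide slot then equals its spare.

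In the column of a chosen triple, the triple jobs are on time, and the pool and gate jobs are late. Each pool job uses all of Narrow in place of Conflict and $g$ slots of In, with different jobs skipping different slots of In. The relay jobs run one at a time in Mid, and the gate runs in Out. Every wide slot of gadget $(T,a)$ then has free capacity $a$.

Let long job $k$ run in all wide slots with free capacity at least $k$. Compared with the count by spare values, it gains the In slots of the chosen gadget of element $k$. If $k>1$, it also loses the Out slots of the chosen gadget of element $k-1$. So it receives exactly $p_k$. The penalty is $(|\mathcal F|-q)+6q$. □

LEMMA 12. *If $\mathcal F$ contains at most $(1-6\epsilon)q$ disjoint triples, every allocation that completes all jobs by their hard stops has penalty at least $|\mathcal F|+5q+3\epsilon q$.*

PROOF. Let $y_{Ta}$ be the fraction of late pool jobs in gadget $(T,a)$, and let $z_{Ta}\in\{0,1\}$ indicate a late gate. Because of the Conflict slots, at least a $1-\min_{a\in T}y_{Ta}$ fraction of the triple jobs of $T$ is late. The penalty is therefore at least

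$$|\mathcal F|-\sum_T\min_{a\in T}y_{Ta}+\sum_{T,a}(y_{Ta}+z_{Ta}).\tag{8}$$

Fix an element $a$. The *gain* of a gadget is the work done in it by the long jobs $1,\dots,a$, minus the sum of $\min\{a,\text{spare}\}$ over its wide slots. By the choice of the sizes $p_k$, the gains and the work of these jobs in the tails add up to $g^2$.

In any $\ell$ non-pause slots of a gadget, the triple jobs of its column do at least $g(\ell-3)$ work. We use this to bound the gain of a gadget $(T,a')$.

- If $a'>a$, every spare value is at least $a$. Only Conflict and Narrow can contribute, so the gain is at most $a(g+2)$.
- If $a'<a$, every spare value is at most $a$. Subtracting the work of the triple, pool, relay and gate jobs from the capacity of the gadget leaves at most its total spare plus $3g$. So the gain is at most $3g$.
- If $a'=a$ and the gate is on time, the same count applies to the gadget without Out, and Out contributes no gain. The gain is again at most $3g$.
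- If $a'=a$ and the gate is late, Mid and Out contribute no gain. Each late pool job omits at most $g+1$ units from In. So the gain is at most $y_{Ta}\,g(g+1)+3g+a(g+2)$.

Assign one tail slot to each gadget. In every case, the gain plus the work in that slot is at most $\mathbf 1[a'=a]\,z_{Ta'}y_{Ta'}g^2+24qg$. Summing over the $3|\mathcal F|$ gadgets gives

$$\sum_{T\ni a}z_{Ta}y_{Ta}\ge1-\epsilon.\tag{9}$$

Call gadget $(T,a)$ *sole* if it is the only gadget of $a$ with a late gate. Triples with three sole gadgets are disjoint, so there are at most $(1-6\epsilon)q$ of them. For every other triple, the minimum in (8) is at most the $y$ value of one of its non-sole gadgets. Hence (8) is at least

$$|\mathcal F|-(1-6\epsilon)q+\sum_{(T,a)\text{ sole}}y_{Ta}+\sum_{T,a}z_{Ta}.$$

By (9), each element has either two late gates or a sole gadget with $y_{Ta}\ge1-\epsilon$. The last two sums therefore total at least $3q(2-\epsilon)$. □

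THEOREM 3. *There is a constant $\epsilon_0>0$ such that it is NP-hard to approximate weighted flow time with preemption and migration on identical machines within $1+\epsilon_0$, when the number of machines is part of the input. This holds even if the ratios between sizes and between weights are polynomially bounded.*

PROOF. Let $n_0$ be the number of jobs plus the number of non-pause slots above, and let $\lambda=15|\mathcal F|n_0$. An $i$-pause gets length $\lambda^{2i}$. The pool, relay, gate, triple and long jobs get weights

$$\lambda^{-2}/g,\qquad\lambda^{-5},\qquad\lambda^{-6},\qquad\lambda^{-10}/g,\qquad\lambda^{-13},$$

respectively. Waiting through the pause of its soft stop costs a job exactly its penalty. Waiting through the pause of its hard stop costs at least $\lambda$. All other time before the latter pause costs at most $15|\mathcal F|/\lambda$ per job, and hence at most 1 in total.

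Let $m$ be the largest capacity and $H$ the number of slots, each of unit length. We use $m$ machines. In slot $t$ we release $m-m_t$ streams of *filler* jobs. A stream consists of $\nu=16\lambda m^2H^3$ jobs of size $1/\nu$ and weight $1/(mH)$, released at intervals of $1/\nu$. If all fillers run on release, they cost at most 1 in total. So in the case of Lemma 11 the optimum is at most $|\mathcal F|+5q+2$.

Conversely, take any schedule of cost less than $\lambda$. Every job meets its hard stop. Suppose that released filler of volume at least $v=1/(2H)$ is unfinished at the end of some slot. Then at least $v\nu/2$ fillers are still unfinished $v/(2m)$ time units later. They cost at least $v^2\nu/(4m^2H)=\lambda$, which is impossible.

Hence the other jobs receive at most $m_t+1/(2H)$ work in slot $t$. End each job's window at its soft stop if it meets that stop, and at its hard stop otherwise. These windows satisfy (2) up to an additive $1/2$. Both sides of (2) are integers, so the windows are feasible.

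The cost of the schedule is at least the total penalty of its late jobs, and $\lambda>|\mathcal F|+6q$. So in the case of Lemma 12 the optimum is at least $|\mathcal F|+5q+3\epsilon q$. Since $|\mathcal F|=O(q)$, the two cases differ by a constant factor for large $q$. The number of jobs and all numerators and denominators are polynomial in $q$. □

In particular, the problem has no QPTAS unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$.

## 7. CONCLUSIONS

With preemption and migration, weighted flow time on arbitrarily many identical or related machines can be approximated within a subpolynomial factor, but has no PTAS unless P = NP. The gap between these two bounds remains large, and we do not know whether a polylogarithmic or constant ratio is possible. Our ratio arises because a polylogarithmic loss is multiplied over the levels of the tree. An analysis in which these losses add would give a polylogarithmic ratio. It is also open whether our algorithm can be made deterministic, and whether a similar guarantee holds for general cost functions with release dates.
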